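# Fourier–Diagonal Networks: Exact Universality at Asymptotically Optimal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Products of trainable diagonal matrices and a fixed Fourier or Hadamard transform replace dense layers in unitary recurrent networks, compressed networks, and optical neural networks. Representing every $N\times N$ unitary matrix requires at least $N+1$ diagonal layers, while the best published construction uses $2N+5$. We prove that $(1+o(1))N$ layers suffice. The representation is exact and holds for every target, both for the discrete Fourier transform of any large size and for the Walsh–Hadamard transform. It follows that a generic complex matrix is a product of $(1+o(1))N$ diagonal and circulant matrices, improving the known bound $2N-1$.

The proof has two main ingredients. A packing bound for butterfly circuits shows that $o(N)$ layers approximate every unitary to any fixed relative accuracy. A variational argument then turns such an approximation into an exact representation.

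## I. Introduction

### A. Problem statement

A common way to make a linear layer cheap is to parameterize it as
$$
U=D_1FD_2F\cdots FD_L, \tag{1}
$$
where $F$ is a fixed fast transform and only the diagonal matrices $D_\ell$ vary. Variants of (1) appear in unitary recurrent networks [1], fast random features [2], compressed networks [3], [4], and optical networks [5]. We study unitary $F$ and unitary $D_\ell$, which are called phase masks.

Let $L^\star(F)$ be the least $L$ for which (1) represents every element of $U(N)$. Scalars can be moved between masks, so there are at most $L(N-1)+1$ effective parameters. Since $\dim U(N)=N^2$,
$$
L^\star(F)\ge N+1. \tag{2}
$$
For the discrete Fourier transform (DFT), experiments suggest that about $N$ masks are enough [6], [7]. The best published upper bound is $2N+5$ for even $N$, due to Girouard and Quesada [8], who leave the remaining factor of two as an open problem. There are two obstacles.

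- **Almost no parameters can be wasted.** Known constructions reserve a constant fraction of the masks for simulating sparse gates.
- **Local surjectivity is insufficient.** A full-rank Jacobian only shows that the range of (1) contains some open set.

### B. Contributions

*1) Optimal depth.* We show that $L^\star(F)/N\to1$ for the DFT and for the Walsh–Hadamard transform. This settles the problem to leading order.

*2) Approximation and exact correction.* We show that any fixed relative accuracy is attainable with $o(N)$ masks. We also show that if most singular values of the Jacobian are bounded below, a small constant relative error can be removed completely with few additional masks.

### C. Notations

We write $\|\cdot\|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|_q$ for the Schatten $q$-norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The real space of Hermitian $N\times N$ matrices is $\mathcal H$, with $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$. The orthogonal projection onto a subspace $\mathcal B$ is $\mathcal P_{\mathcal B}$. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $N$ exceeds an absolute constant.

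### D. Organization of the paper

Section II discusses earlier work. Section III states the theorem and outlines its proof, which is given in Section IV. The appendix proves the technical lemmas.

## II. Related Work

Wisdom et al. [9] showed by counting dimensions that the constant-depth Fourier parameterization of [1] cannot represent all large unitaries. Huhtanen and Perämäki [10] factored a generic complex matrix into $2N-1$ diagonal and circulant matrices, which need not be unitary. Their theorem underlies the expressivity results in [3], [4]. Giannou et al. [11] studied a related question for networks with frozen random weights and trainable normalization layers, using extra width or skip connections.

For phase masks, generation of $U(N)$ follows from Borevich and Krupetskii [12]. López Pastor et al. [13] gave a construction with $6N+1$ masks, which [8] reduced to $2N+5$. Álvarez-Vizoso and Barral [14] gave a criterion for universality at a prescribed depth. They also proved that the DFT of size four needs six or seven masks, so (2) is not always an equality.

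Our result differs from [8] in three ways. (1) Its leading constant is optimal. (2) It covers the DFT of odd size without padding, as well as the Walsh–Hadamard transform. (3) It is an asymptotic existence theorem, whereas [8] gives explicit phases.

Several ideas in the proof come from elsewhere. The pseudorandomness of alternating random masks is due to Nakata et al. [15]. Simulating two-coordinate gates by circulants and masks follows [13], although we need a version valid for every $N$. Our approximation step applies matching pursuit [16] to butterfly matrices [17], and its logarithmic gain is analogous to that in the ground state of a pure $p$-spin model [18]. The correction step uses penalized minimization in the manner of Ekeland [19]. It discards a few directions of large curvature, as is done in discrepancy minimization [20].

## III. Main Theoretical Result

### A. Model and assumptions

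**Assumption 3.1.** $F$ is the unitary Fourier matrix of $\Gamma=\mathbb Z_N$, or of $\Gamma=\mathbb Z_2^n$ with $N=2^n$.

Let $\mathbb T_0$ be the group of diagonal unitaries, and let $\mathbb T_1=F\mathbb T_0F^*$ be the group of unitary $\Gamma$-circulants. A *word* of length $L$ is a product of $L$ factors, each from a specified one of these groups. We write $|Y|$ for the least length of a word with product $Y$, with the convention that scalars have length zero.

*Remark 3.1.* Since $F^2$ is a permutation, $F^k\mathbb T_0F^{-k}=\mathbb T_{k\bmod2}$. The range of (1) is therefore $(\mathbb T_0\mathbb T_1\mathbb T_0\cdots)F^{L-1}$, with $L$ factors in the parentheses. Merging adjacent factors of the same type gives
$$
L^\star(F)\le1+\sup_{T\in U(N)}|T|. \tag{3}
$$

### B. Main theorem and its implications

**Theorem 3.1.** *For every $\varepsilon>0$ there is $N_0$ such that, for all $N\ge N_0$ and all $F$ satisfying Assumption 3.1,*
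$$
N+1\le L^\star(F)\le(1+\varepsilon)N.
$$

**Corollary 3.1.** *For $N\ge N_0$, every complex $N\times N$ matrix outside a proper algebraic subset is a product of at most $(1+\varepsilon)N$ complex diagonal and circulant matrices.*

*Proof.* The alternating product is a polynomial map whose image contains $U(N)$, which is Zariski dense in $\mathbb C^{N\times N}$. By Chevalley's theorem the image is constructible, so it contains a nonempty Zariski-open set. ∎

*Remark 3.2.* A Fourier–diagonal layer thus has the full expressive power of a dense unitary layer with $(1+o(1))N^2$ parameters and no extra width. Counting dimensions shows that the leading constant in Corollary 3.1 is also optimal.

*Remark 3.3.* We do not determine the order of $L^\star(F)-N$. The proof gives neither a practical value of $N_0$ nor an efficient training algorithm.

### C. Key steps in the proof of Theorem 3.1

Write the factors of a word as $U_\ell=\exp(i\sum_j\theta_{\ell j}p_{\ell j})$, where the $p_{\ell j}$ are the rank-one projections of the standard or Fourier basis. Set
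$$
R_\ell=U_1\cdots U_\ell,\qquad U(\theta)=R_L,\qquad P_{\ell j}=R_\ell p_{\ell j}R_\ell^*.
$$
For $\Delta\in\mathbb R^{NL}$, let $H_\ell=\sum_j\Delta_{\ell j}P_{\ell j}$. Then
$$
R_\ell(\theta+\Delta)=e^{iH_1}\cdots e^{iH_\ell}R_\ell(\theta). \tag{4}
$$
The Jacobian is the map $J\Delta=\sum_\ell H_\ell$. For an interval $E$ of layers, put $J_E\Delta=\sum_{\ell\in E}H_\ell$. We have
$$
K:=JJ^*=\sum_\ell\Pi_\ell,
$$
where $\Pi_\ell$ is the rank-$N$ projection onto the span of $P_{\ell1},\dots,P_{\ell N}$. Appending factors on the right only adds projections to $K$.

For $0<\sigma\le1$, call a word *$(\beta,\sigma)$-regular* if at most $\beta N^2$ eigenvalues of $K$ are below $\sigma^2$. The corresponding eigenvectors span its *deficient subspace*. They are traceless, because $KI=LI$.

For two words with the same sequence of types,
$$
\|J(\theta')-J(\theta)\|^2\le4\sum_\ell\|R_\ell(\theta')-R_\ell(\theta)\|^2. \tag{5}
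$$
If $\theta$ is $(\beta,\sigma)$-regular, counting the singular values of $J(\theta')-J(\theta)$ above $\sigma/2$ gives
$$
\|J(\theta')-J(\theta)\|\le\tfrac12\sqrt\beta\,\sigma N
\quad\Longrightarrow\quad \theta'\text{ is }(2\beta,\sigma/2)\text{-regular}. \tag{6}
$$

The proof has four steps.

1. We construct a regular word of length about $N$, with $\beta$ small and $\sigma$ independent of $N$.
2. We append $o(N)$ factors to bring its product close to the target.
3. We show that the error can be halved with $O(\beta N+1)$ more factors.
4. We show that $\beta$ can be divided by four at a similar cost.

Alternating the last two steps has a summable cost. It ends with a full-rank Jacobian and an error small enough for the inverse function theorem. The difficult point is that Step 3 must work at a relative error independent of $N$, because Step 2 provides only that accuracy.

## IV. Proof of Theorem 3.1

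### A. Auxiliary lemmas

We use three published facts.

**Lemma 4.1.**

(a) *(Poincaré inequality [21, Ch. 5].) For Haar $V\in U(N)$ and smooth $f$, $\operatorname{Var}f(V)\le(C/N)\mathbb E\|\nabla f(V)\|^2$.*

(b) *(Weak-type triangular truncation [22, Ch. III].) The $k$-th largest singular value of the upper triangular part of a square matrix $G$, with or without its diagonal, is at most $C\|G\|_1/k$.*

(c) *(Sudakov minoration [23, Thm. 3.18].) If $g$ is standard Gaussian and the points of a finite set $\mathcal S$ are at mutual distance at least $\rho$, then $\mathbb E\max_{s\in\mathcal S}\langle g,s\rangle\ge c\rho\sqrt{\log|\mathcal S|}$.*

The remaining lemmas are proved in the appendix. The first is a weak form of a result in [15].

**Lemma 4.2.** *Fix positive integers $t,k$, and let $N$ be large in terms of $t$. Let $V$ be a product of $8k$ independent factors, alternately uniform on $\mathbb T_1$ and $\mathbb T_0$. For any fixed unitary $U$, every monomial of degree $s\le t$ in the entries of $UV$, and of degree $s$ in their conjugates, has expectation within $N^{-k}$ of its Haar value.*

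Outside Step 2, we apply this lemma only to polynomials with $s\le8$ whose coefficients have absolute sum at most $N^C$. An absolute choice of $k$ then makes every error in expectation at most $N^{-20}$. We call the resulting random word a *scrambler* and denote its length by $\ell_0$.

**Lemma 4.3.** *Let $P_a$ be the Jacobian columns of a fixed word of length $w$. Let $\mathcal B\subset\mathcal H$ be a traceless subspace of dimension $\gamma(N^2-1)$. For Haar $V$, put*
$$
G_{ab}=\langle VP_aV^*,\mathcal P_{\mathcal B}(VP_bV^*)\rangle.
$$
*Then $\mathbb EG_{ab}=\gamma(\operatorname{tr}P_aP_b-1/N)$ and $\mathbb E\|G-\mathbb EG\|^2\le Cw^2\gamma$.*

**Lemma 4.4.** *Let $Q_\ell(\Delta)$ be the coefficient of $t^2$ in $e^{itH_1}\cdots e^{itH_\ell}$. For any matrices $A_1,\dots,A_L$ and any $k\ge1$, there is a subspace of $\mathbb R^{NL}$ of codimension at most $Ck$ on which*
$$
\Big|\sum_\ell\operatorname{tr}(Q_\ell(\Delta)A_\ell)\Big|
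\le\frac{CL}{k}\Big(\sum_\ell\|A_\ell\|_1\Big)\|\Delta\|^2.
$$

**Lemma 4.5.** *Let $H_1,\dots,H_L$ be Hermitian, with $L\le4N$. Suppose $\sum_E\|\sum_{\ell\in E}H_\ell\|_4^2\le v^2$ for every family of disjoint intervals. If $|t|v\log N\le c$, then every product $e^{itH_1}\cdots e^{itH_\ell}$ is within $C(|t|v\log N)^3$ of its second-order Taylor polynomial in the norm $\|\cdot\|$.*

Let $\mathcal D$ be the family of dyadic intervals contained in $\{1,\dots,L\}$. For $L\le3N$, we have $\sum_{E\in\mathcal D}|E|\le CN\log N$.

**Lemma 4.6.** *Fix a word of length $L\le3N$, a unitary $U_0$, a traceless $X\in\mathcal H$ with $\|X\|=1$, and $\beta\in[N^{-2},1]$. Let $\mathcal B\subset\mathcal H$ have dimension at most $C_1\beta N^2$. Let $\mathcal L:\mathcal H\to\mathbb R^{NL}$ be a linear contraction with*
$$
\sum_{E\in\mathcal D}\|J_E\mathcal LS\|^2\le\frac{C_1\log N}{\beta}\|S\|^2\qquad(S\in\mathcal H). \tag{7}
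$$
*Then there is $H\in\mathcal H$ such that $|U_0^*e^{itH}U_0|\le C$ for all real $t$, and*
$$
\langle X,H\rangle\ge\frac cN,\qquad
\|H\|^2\le\frac CN,\qquad
\|\mathcal P_{\mathcal B}H\|^2\le\frac{C(\beta+1/N)}N, \tag{8}
$$
$$
\|H\|_4^2+\sum_{E\in\mathcal D}\|J_E\mathcal LH\|_4^2\le\frac{C\log^2N}{\beta N^{3/2}}. \tag{9}
$$
*The constants depend only on $C_1$.*

For the last two lemmas, number the coordinates $0,\dots,N-1$ and fix an integer $r$. For $j\le r$, let $X_j$ flip the $j$-th lowest bit on the first $2^r\lfloor N/2^r\rfloor$ coordinates and fix the rest. Let $Z_j$ be diagonal with entries $(-1)^{j\text{-th bit}}$, and put $B_j=e^{i\pi X_j/4}$.

In dimension $m=2^{p+1}$, a *butterfly* is a matrix
$$
W=B_{p+1}D_pB_p\cdots D_1B_1
$$
with diagonal unitaries $D_j$. Let $W_0$ be the butterfly with all $D_j=I$, and define
$$
h(G)=\max_{W\text{ a butterfly}}\langle G,WW_0^*\rangle.
$$

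**Lemma 4.7.** *If $p$ is large and the $m\times m$ matrix $G$ has independent standard complex Gaussian entries, then $\mathbb Eh(G)\ge cm\sqrt{p\log p}$.*

**Lemma 4.8.** *In dimension $N$, each $B_j$ with $j\le r$ is within $O_r(1)$, in trace norm, of a word of length at most five.*

### B. Details of the proof of Theorem 3.1

#### 1) Constructing a regular word

**Proposition 4.1.** *For all $\varepsilon,\beta\in(0,1)$ there is $\sigma>0$ such that, for large $N$, some word of length at most $(1+\varepsilon)N$ is $(\beta,\sigma)$-regular.*

*Proof.* First take a uniformly random alternating word of fixed length $w$. For $k<\ell$, the trace $\operatorname{tr}\Pi_k\Pi_\ell$ is the sum of the fourth powers of the moduli of $N^2$ inner products between basis vectors. It equals one if $\ell=k+1$.

Otherwise, condition on all factors except $U_{k+1}$. Each inner product becomes $\sum_z c_ze^{i\theta_z}$ with $\sum_z|c_z|^2=1/N$, so its fourth absolute moment is at most $2/N^2$. We can therefore fix a word $W$ of length $w$ with $\|J_W^*J_W-I\|^2\le2w^2$.

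Start from any word of length one. While the current word is not $(\beta,\sigma)$-regular, append $VW$, where $V$ is a realization of a scrambler chosen as follows. Apply Lemmas 4.2 and 4.3 to the columns of $W$ and the current deficient subspace $\mathcal B$. Here $\gamma\ge\beta$, and some realization satisfies $\|G-\gamma I\|^2\le Cw^2$. For large $N$, at least $(w-1)N$ eigenvalues of $G$ are then at least $\beta/2$.

Since $(\sigma^2+K)^{-1}\succeq\mathcal P_{\mathcal B}/(2\sigma^2)$, each round increases $\log\det(I+K/\sigma^2)$ by at least
$$
\log\det\Big(I+\frac G{2\sigma^2}\Big)\ge(w-1)N\log\frac{\beta}{4\sigma^2}.
$$
For a word of length at most $3N$, we have $\operatorname{tr}K\le3N^2$. By concavity, its log-determinant is at most $N^2\log(4/\sigma^2)$. Thus, as long as the length is at most $3N$, it is in fact at most
$$
1+N\,\frac{w+\ell_0}{w-1}\cdot\frac{\log(4/\sigma^2)}{\log(\beta/(4\sigma^2))}.
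$$
Take $w$ large and $\sigma$ small, so that this is at most $(1+\varepsilon)N$. The procedure must then stop by that length. ∎

#### 2) Approximating every target at sublinear depth

**Proposition 4.2.** *For all $\varepsilon,\delta>0$ and large $N$, every $T\in U(N)$ is within $\delta\sqrt N$ of a word of length at most $\varepsilon N$.*

*Proof.* Fix a large $p$ and let $m=2^{p+1}$. In this proof, constants in $O(\cdot)$ may depend on $p$ and $\delta$.

Consider a traceless $X\in\mathcal H$ with $\|X\|_{\rm op}\le\pi$ and $\|X\|\ge\delta\sqrt N$. For Haar $V$, an off-diagonal $m\times m$ block of $NV^*XV/\|X\|$ converges to a standard complex Gaussian matrix, uniformly over such $X$. To see this, take $X$ diagonal and represent the relevant $2m$ columns of $V$ as $\Omega(\Omega^*\Omega)^{-1/2}$, with $\Omega$ Gaussian. Then $\Omega^*\Omega/N\to I$, and Lyapunov's theorem applies to $\Omega^*X\Omega/\|X\|$. All moments converge as well, by the bound (14) in the appendix and polarization.

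The function $h$ is Lipschitz, and the Gaussian law is determined by its moments. Matching finitely many moments closely enough, with the number and tolerance depending only on $p$, therefore preserves half the bound in Lemma 4.7. By Lemma 4.2 there is a random word $V$, of length $k=k(p)$, such that every off-diagonal $m\times m$ block $S'$ of $S=V^*XV$ satisfies
$$
\mathbb Eh(S')\ge cm\sqrt{p\log p}\,\|X\|/N. \tag{10}
$$

Set $r=p+1+k$, and divide the first $2^r\lfloor N/2^r\rfloor$ coordinates into consecutive groups of size $m$. For each of the $k$ indices $j=p+2,\dots,r$, the matrix $X_j$ matches these groups into at least $N/(3m)$ pairs. Different indices give different pairs.

On the first group of each pair, place a butterfly attaining $h$ for the corresponding block of $S$. On the second, place $W_0$. This block-diagonal matrix is obtained from $B_1,\dots,B_{p+1}$ and $p$ masks; call that product $\mathcal W_j$. Then $\langle S,\mathcal W_jX_j\mathcal W_j^*\rangle$ is twice the sum of the corresponding values of $h$, up to $O(1)$.

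Outside $O(1)$ coordinates,
$$
X_j=(e^{i\pi Z_j/4}B_j)\,Z_j\,(e^{i\pi Z_j/4}B_j)^*.
$$
Replace every $B_j$ by its word from Lemma 4.8. This gives a matrix $\widetilde H_j$, conjugate to $Z_j$ by a word of length at most $Cp$, with
$$
\|\widetilde H_j-\mathcal W_jX_j\mathcal W_j^*\|_1=O(1).
$$
Put $H=\sum_j\widetilde H_j$. By (10) and the disjointness of the blocks, some realization of $V$ gives
$$
\langle S,H\rangle\ge ck\delta\sqrt{Np\log p},\qquad \|H\|^2\le2kN.
$$
For $t=c'\delta\sqrt{p\log p/N}$ with a suitable absolute $c'$,
$$
\|S-tH\|^2\le\|X\|^2-ck\delta^2p\log p. \tag{11}
$$
Let $Y$ be the product of the matrices $e^{it\widetilde H_j/2}$, first in increasing and then in decreasing order of $j$. Its Taylor expansion agrees with that of $e^{itH}$ through order two. Hence
$$
\|Y-e^{itH}\|=O(t^3\sqrt N)=O(1/N),\qquad |VYV^*|\le Ckp.
$$

We now approximate $T$ greedily in the geodesic distance, which lies between the Hilbert–Schmidt distance and $\pi/2$ times it. Adjust the scalar phase of the current word $U$ to minimize its distance to $T$. Write $U^*T=e^{iX}$ using the principal logarithm. The distance is $\|X\|$, and $X$ is traceless, since otherwise subtracting its mean would reduce the distance.

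If $\|X\|\ge\delta\sqrt N$, append $VYV^*$. The map $S\mapsto e^{iS}$ is $1$-Lipschitz, so the new distance is at most $\|S-tH\|+O(1/N)$. By (11), the squared distance falls by at least $c\delta^2\log p$ per appended factor. Initially it is at most $\pi^2N$. The total length is therefore at most $CN/(\delta^2\log p)$, which is below $\varepsilon N$ for large $p$. ∎

#### 3) Halving the error

**Proposition 4.3.** *There is an absolute $c_0\in(0,1/16]$ with the following property. Let $\theta_0$ be a $(\beta,\sigma)$-regular word of length $L\le3N$, where $N^{-2}\le\beta\le1$. Suppose*
$$
\|U(\theta_0)-T\|\le\delta\sqrt N,\qquad 0<\delta\le c_0(\beta\sigma)^5.
$$
*Then there are $\theta\in\mathbb R^{NL}$ and a unitary $Y$ such that*
$$
\|U(\theta)Y-T\|\le\tfrac12\delta\sqrt N,\qquad
|Y|\le C(\beta N+1),\qquad
\|J(\theta)-J(\theta_0)\|\le\frac{4\delta N}{\beta\sigma}.
$$

*Proof.* Put $\bar\beta=\beta+1/N$, $\lambda=\beta^2\sigma^2$, and $\mu=c_1\delta^2/\bar\beta$, where $c_1$ will be a small absolute constant. Over $\theta$ and unitaries $Y,M$, minimize
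$$
\Phi=\|U(\theta)Y-M\|^2+\|M-T\|^2
+\frac\lambda L\sum_\ell\|R_\ell(\theta)-R_\ell(\theta_0)\|^2+\mu|Y|.
$$
A minimizer exists because $\Phi$ is periodic in $\theta$ and words of bounded length form a compact set. Comparison with $(\theta_0,I,T)$ shows that the minimum is at most $\delta^2N$. This gives the bound on $|Y|$ and, by (5), the bound on the Jacobian. By (6), $\theta$ is $(2\beta,\sigma/2)$-regular.

Let $U_0=U(\theta)Y$. Choose a unitary square root $A$ of $U_0T^*$ with eigenangles in $[-\pi/2,\pi/2]$. Since
$$
U_0+T=(A+A^*)AT,\qquad A+A^*\succeq0,
$$
we may take $M=AT$. Each of the first two terms of $\Phi$ then equals $\|A-I\|^2$. It suffices to rule out
$$
\tfrac14\delta\sqrt N<\|A-I\|\le\delta\sqrt N. \tag{12}
$$
Assume (12), and put $X_0=(A-A^*)/(2i)$. The restriction on the eigenangles gives $\|X_0\|\ge\|A-I\|/\sqrt2$. Minimality in the scalar phase of $Y$ gives $\operatorname{tr}X_0=0$.

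*The perturbation.* Replace $\theta$ by $\theta+t\Delta$ and $Y$ by $YU_0^*e^{itH}U_0$, keeping $M$ fixed. Set $H_{L+1}=H$ and
$$
\mathcal R_\ell(t)=e^{itH_1}\cdots e^{itH_\ell},\qquad A_\ell=R_\ell(\theta)R_\ell(\theta_0)^*.
$$
By (4), the first three terms of $\Phi$ change by
$$
\phi(t)=-2\operatorname{Re}\operatorname{tr}[(\mathcal R_{L+1}(t)-I)A]
-\frac{2\lambda}L\sum_{\ell\le L}\operatorname{Re}\operatorname{tr}[(\mathcal R_\ell(t)-I)A_\ell].
$$
The terms linear in $\Delta$ vanish because $\theta$ is a minimizer. Thus $\phi'(0)=2\langle X_0,H\rangle$.

Write $B=J\Delta$ and $S=B+H$. The coefficient of $t^2$ in $\mathcal R_{L+1}$ is
$$
Q_L-BH-\tfrac12H^2=(Q_L+\tfrac12B^2)-\tfrac12S^2-\tfrac12[B,S].
$$
We have $\operatorname{tr}(Q_L+B^2/2)=0$ and $\operatorname{tr}([B,S]A)=\operatorname{tr}(S[A,B])$. Hence the coefficient $\phi_2$ of $t^2$ in $\phi$ satisfies
$$
\phi_2\le2\|S\|^2+q(\Delta), \tag{13}
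$$
where
$$
q(\Delta)=-2\operatorname{Re}\operatorname{tr}[Q_L(A-I)]
-\frac{2\lambda}L\sum_\ell\operatorname{Re}\operatorname{tr}(Q_\ell A_\ell)
+\tfrac12\|B(A-I)\|^2+\|[A,B]\|^2.
$$

*Removing directions of large curvature.* Apply Lemma 4.4 to the first two terms of $q$, with $k=\beta N^2$ and $\|A-I\|_1\le\delta N$. The last two terms are positive semidefinite forms in $\Delta$, with total trace at most $CL\|A-I\|^2\le C\delta^2N^2$. The form $\sum_{E\in\mathcal D}\|J_E\Delta\|^2$ has trace at most $CN^2\log N$.

Discard the top $\lceil\beta N^2\rceil$ eigenvectors of each of these positive forms. Since $\delta\le\lambda$, we obtain a subspace $\mathcal V$ of codimension at most $C\beta N^2$ on which
$$
q(\Delta)\le C\beta\sigma^2\|\Delta\|^2,\qquad
\sum_{E\in\mathcal D}\|J_E\Delta\|^2\le\frac{C\log N}\beta\|\Delta\|^2.
$$
The map $J\mathcal P_{\mathcal V}$ differs from $J$ by rank at most $C\beta N^2$. Its left singular vectors with singular value below $\sigma/2$ therefore span a space $\mathcal B$ of dimension at most $C\beta N^2$. Inverting the other singular values gives a contraction $\mathcal L:\mathcal H\to\mathcal V$ with
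$$
(2/\sigma)J\mathcal L=I-\mathcal P_{\mathcal B}.
$$

*The contradiction.* Take $H$ from Lemma 4.6 with $X=-X_0/\|X_0\|$, and set $\Delta=-(2/\sigma)\mathcal LH$. Then $S=\mathcal P_{\mathcal B}H$. Equations (8), (12), and (13) give
$$
\phi'(0)\le-c\delta/\sqrt N,\qquad \phi_2\le C\bar\beta/N.
$$
For $t=c'\delta\sqrt N/\bar\beta$ with a suitable absolute $c'$, the first two Taylor terms of $\phi$ sum to at most $-c\delta^2/\bar\beta$.

Every interval is a disjoint union of $O(\log N)$ dyadic intervals. By (9), the sequence $H_1,\dots,H_{L+1}$ satisfies the hypothesis of Lemma 4.5 with
$$
v^2=\frac{C\log^3N}{\sigma^2\beta N^{3/2}},\qquad
tv\log N\le\frac{C\delta\log^{5/2}N}{\sigma\beta^{3/2}N^{1/4}}\le Cc_0.
$$
Since $\|A\|=\|A_\ell\|=\sqrt N$, the Taylor remainder of $\phi$ is at most
$$
C\sqrt N(tv\log N)^3
\le\frac{C\delta^3}{\sigma^3\beta^{9/2}}\cdot\frac{\log^8N}{N^{1/4}}
\le Cc_0\delta^2.
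$$
For small $c_0$, it follows that $\phi(t)\le-c\delta^2/\bar\beta$. The length penalty increases by at most $C\mu=Cc_1\delta^2/\bar\beta$. These constants do not depend on $c_1$, so a small $c_1$ contradicts minimality. ∎

#### 4) Shrinking the deficient subspace

**Proposition 4.4.** *Let $N^{-2}\le\beta\le1$. To any $(\beta,\sigma)$-regular word one can append at most $C(\beta N+1)$ factors, with product $I$, so that the result is $(\beta/4,\sqrt\beta\,\sigma/9)$-regular.*

*Proof.* Let $\mathcal B$ be the deficient subspace and write $\mathcal P=\mathcal P_{\mathcal B}$. Put $n'=\lceil C'(\beta N+1)\rceil$, with $C'$ large. For $g=1,\dots,n'$, append $V_g\,I\,V_g^{-1}$, where the $V_g$ are independent scramblers and the middle factor is a mask. The middle factors contribute a sum $K'=\sum_g\Pi_g'$ of rank-$N$ projections.

For Haar $V_g$, Schur's lemma and Lemma 4.3 with $w=1$ give
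$$
\mathbb E\,\mathcal P\Pi_g'\mathcal P=\frac{\mathcal P}{N+1},\qquad
\mathbb E\|\mathcal P\Pi_g'\mathcal P\|^2\le C(\beta^2N+\beta).
$$
By independence and Lemma 4.2, some realization of the scramblers satisfies
$$
\Big\|\mathcal PK'\mathcal P-\frac{n'}{N+1}\mathcal P\Big\|^2\le Cn'\beta(\beta N+1).
$$
For large $C'$, at most $\beta N^2/8$ eigenvalues of $\mathcal PK'\mathcal P$ on $\mathcal B$ are below $n'/(4N)$. Since $\operatorname{tr}K'=n'N$, at most $\beta N^2/8$ eigenvalues of $K'$ exceed $8n'/(\beta N)$.

Write $S=S_1+S_2$ with $S_1\in\mathcal B$ and $S_2\perp\mathcal B$. On a subspace of codimension at most $\beta N^2/4$, we therefore have
$$
\langle S_1,K'S_1\rangle\ge\frac{n'}{4N}\|S_1\|^2,\qquad
\langle S_2,K'S_2\rangle\le\frac{8n'}{\beta N}\|S_2\|^2.
$$
Let $e=\langle S,(K+K')S\rangle$. Then $\|S_2\|^2\le e/\sigma^2$. Also,
$$
\langle S_1,K'S_1\rangle\le2e+2\langle S_2,K'S_2\rangle,
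$$
which gives $\|S_1\|^2\le72e/(\beta\sigma^2)$. Thus $e\ge\beta\sigma^2\|S\|^2/73$ on this subspace. ∎

#### 5) Combining the results

Fix $\varepsilon\le1/4$ and a small $\beta_0\le1/2$. Proposition 4.1 gives a $(\beta_0,\sigma_0)$-regular word $U$ of length at most $(1+\varepsilon)N$, with $\sigma_0$ independent of $N$. Define
$$
\beta_{k+1}=\beta_k/2,\qquad
\sigma_{k+1}=\sqrt{\beta_k}\,\sigma_k/18,\qquad
\delta_k=c_0(\beta_k\sigma_k)^5.
$$
Given $T$, apply Proposition 4.2 to $U^*T$ and append the resulting word. We obtain a $(\beta_0,\sigma_0)$-regular word of length at most $(1+2\varepsilon)N$, within $\delta_0\sqrt N$ of $T$.

Suppose the current word is $(\beta_k,\sigma_k)$-regular and within $\delta_k\sqrt N$ of $T$, with $\beta_k\ge N^{-2}$. Apply Proposition 4.3 repeatedly with parameters $(2\beta_k,\sigma_k/2)$. After each application, multiply the target on the right by the new $Y^*$. The error bound halves each time, so the Jacobian moves in total by at most
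$$
\frac{8\delta_kN}{\beta_k\sigma_k}\le\tfrac12\sqrt{\beta_k}\,\sigma_kN.
$$
By (6), the required regularity holds at every application. After $C\log(2/\beta_k)$ applications, the error is at most $\delta_{k+1}\sqrt N$.

Append the words $Y$ in reverse order, which restores the target $T$. Proposition 4.4 then makes the word $(\beta_{k+1},\sigma_{k+1})$-regular without changing its product.

Stop at the first $k$ with $\beta_k<N^{-2}$. The number of factors added in all stages is at most
$$
C\sum_{j<k}(\beta_jN+1)\log(2/\beta_j)
\le C\beta_0\log(2/\beta_0)\,N+C\log^2N.
$$
Choose $\beta_0$ so that this is at most $2\varepsilon N$ for large $N$. The length then never exceeds $(1+4\varepsilon)N\le3N$, as the propositions require.

The final word $\theta$ has $K\succeq\sigma_k^2I$, and $T=e^{iX}U(\theta)$ with $\|X\|\le N^{-9}\sigma_k^5$. By (5), $J$ is $2L$-Lipschitz. Hence $K\succeq(\sigma_k^2/4)I$ throughout the ball of radius $\sigma_k/(4L)$ about $\theta$.

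The solution of $\dot\theta=J^*K^{-1}X$ has speed at most $2\|X\|/\sigma_k$, so it stays in that ball until time one. By (4), it satisfies $\dot U=iXU$ and therefore ends exactly at $T$. Thus $|T|\le(1+4\varepsilon)N$. The threshold on $N$ does not depend on $T$, so (2) and (3) prove Theorem 3.1. ∎

## V. Conclusion

Fourier–diagonal and Hadamard–diagonal networks become exactly universal at depth $(1+o(1))N$, matching the parameter count to leading order. It remains open whether $N+O(1)$ masks suffice for these transforms, and whether a factorization of near-minimal depth can be computed efficiently.

## Appendix: Technical Results

### A. Proof of Lemma 4.2

Let $\Lambda_0,\Lambda_1,\Lambda$ be the orthogonal projections obtained by averaging $V^{\otimes s}\otimes\bar V^{\otimes s}$ over $\mathbb T_0,\mathbb T_1,U(N)$, respectively. The range of $\Lambda_0$ is the sum of the coordinate subspaces
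$$
\mathcal E_\pi=\operatorname{span}\{e_x\otimes\bar e_{\pi x}:x\in\Gamma^s\},\qquad\pi\in S_s.
$$
Define $\mathcal F_\pi$ in the same way using the Fourier basis. Both spaces contain the $U(N)$-invariant vector $\omega_\pi=\sum_xe_x\otimes\bar e_{\pi x}$.

The matrix $G$ of inner products between the bases of $\mathcal E_\rho$ and $\mathcal F_\pi$ has entries $N^{-s}\chi(x-\pi^{-1}\rho x)$, where $\chi$ ranges over the characters of $\Gamma^s$. For $\rho=\pi$ it is constant, so $\mathcal E_\pi$ projects into $\mathbb C\omega_\pi$. In general,
$$
(GG^*)_{xx'}=N^{-s}\mathbf 1\{x-x'\text{ is fixed by }\pi^{-1}\rho\}.
$$
Hence $\|G\|_{\rm op}\le N^{-1/2}$ for $\rho\ne\pi$.

Take a unit vector $u$ in the range of $\Lambda_0-\Lambda$, and split it orthogonally as $\sum_\rho u_\rho$ with $u_\rho\in\mathcal E_\rho$. Its projection onto $\mathcal F_\pi$ is orthogonal to $\omega_\pi$ and within $s!N^{-1/2}$ of $\mathbb C\omega_\pi$. That projection therefore has norm at most $s!N^{-1/2}$.

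The $\mathcal F_\pi$ are coordinate subspaces for a common orthonormal basis, so $\|\Lambda_1u\|^2\le(s!)^3/N$. For large $N$, this gives $\|\Lambda_1\Lambda_0-\Lambda\|_{\rm op}\le N^{-1/4}$, and thus
$$
\|(\Lambda_1\Lambda_0)^{4k}-\Lambda\|_{\rm op}\le N^{-k}.
$$
Left multiplication by a fixed unitary preserves this bound. ∎

### B. Proof of Lemma 4.3

Conjugation acts irreducibly on the traceless Hermitian matrices, so Schur's lemma gives the mean.

Write $VP_aV^*=uu^*$ and $VP_bV^*=vv^*$. Differentiation gives
$$
\|\nabla G_{ab}\|\le2\|\mathcal P_{\mathcal B}(vv^*)u\|+2\|\mathcal P_{\mathcal B}(uu^*)v\|.
$$
By unitary invariance,
$$
\mathbb E[uu^*\mid v]\preceq(\operatorname{tr}P_aP_b+2/N)I,\qquad
\mathbb E\|\mathcal P_{\mathcal B}(vv^*)\|^2\le\gamma.
$$
Lemma 4.1(a) yields $\operatorname{Var}G_{ab}\le(C\gamma/N)(\operatorname{tr}P_aP_b+2/N)$. Sum over the $w^2N^2$ pairs, using $\sum_aP_a=wI$. ∎

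### C. Proof of Lemma 4.4

Order the Jacobian columns by layer. Put $G^{(\ell)}_{ab}=\operatorname{tr}(A_\ell P_aP_b)$ when $a,b$ belong to the first $\ell$ layers, and zero otherwise. Factor $A_\ell=A'A''$ with $\|A'\|^2=\|A''\|^2=\|A_\ell\|_1$. The identity $G^{(\ell)}_{ab}=\operatorname{tr}[(A''P_a)(P_bA')]$ factors $G^{(\ell)}$ and gives
$$
\|G^{(\ell)}\|_1\le\Big(\sum_a\|A''P_a\|^2\Big)^{1/2}\Big(\sum_b\|P_bA'\|^2\Big)^{1/2}\le L\|A_\ell\|_1.
$$
For $G=\sum_\ell G^{(\ell)}$, the form in the lemma is
$$
-\sum_{a<b}G_{ab}\Delta_a\Delta_b-\tfrac12\sum_aG_{aa}\Delta_a^2.
$$
Up to sign, its matrix is the average of the two triangular truncations of $G$. By Lemma 4.1(b), it is the sum of a matrix of rank at most $Ck$ and one of operator norm at most $C\|G\|_1/k$. Restrict to the real kernel of the first matrix. ∎

### D. Proof of Lemma 4.5

The hypothesis passes to prefixes, so consider the whole product. Pad with zeros to length $2^{d-1}$, where $d\le C\log N$. For complex $z$ with $|z|\le\tau:=1/(10vd)$, let
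$$
\mathcal R_E=\prod_{\ell\in E}e^{izH_\ell},\qquad
x_E=\Big\|z\sum_{\ell\in E}H_\ell\Big\|_4,\qquad
y_E=\Big\|\mathcal R_E-I-iz\sum_{\ell\in E}H_\ell\Big\|.
$$
Then $\|\mathcal R_E-I\|_4\le x_E+y_E$, and $y_E\le x_E^2$ for a singleton. If $E$ has halves $E',E''$, Hölder's inequality gives
$$
y_E\le y_{E'}+y_{E''}+(x_{E'}+y_{E'})(x_{E''}+y_{E''}).
$$
Let $Y_j$ be the sum of $y_E$ over dyadic intervals of length $2^j$, and put $a=1/(100d^2)$. We obtain $Y_0\le a$ and $Y_{j+1}\le Y_j+a+Y_j^2$. By induction, $Y_j\le(2j+1)a\le1$ for $j<d$.

Cauchy's estimate now bounds the Taylor coefficient of order $k\ge2$ by $\tau^{-k}$. For $|t|\le\tau/2$, the terms of order at least three sum to at most $2(|t|/\tau)^3$. ∎

### E. Proof of Lemma 4.6

Let $v$ be uniform on the unit sphere of an $n'$-dimensional complex subspace. For $S\in\mathcal H$ and fixed $q\ge2$,
$$
\big(\mathbb E|v^*Sv-\mathbb Ev^*Sv|^q\big)^{1/q}\le C_q\|S\|/n'. \tag{14}
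$$
Indeed, compress $S$ to the subspace, subtract its scalar part, and write $v=g/\|g\|$ with $g$ standard Gaussian. Then $g^*Sg$ is a weighted sum of independent centered exponential variables, with $L^q$ norm at most $C_q\|S\|$. The independence of $v$ and $\|g\|$ gives (14).

First let $v_1,\dots,v_N$ be the columns of a Haar unitary. For $j\le\lfloor N/4\rfloor$, put
$$
w_j=v_{2j-1}v_{2j-1}^*-v_{2j}v_{2j}^*,\qquad
\xi_j=\langle X,w_j\rangle w_j,\qquad H=\sum_j\xi_j.
$$
Let $\mathbb E_j$ denote expectation given the first $2j-2$ columns. The next two columns have the same conditional law, uniform in a subspace of dimension at least $N/2$. By (14), $\langle S,w_j\rangle$ has conditional $L^8$ norm at most $C\|S\|/N$. Hence
$$
(\mathbb E_j\langle S,\xi_j\rangle^4)^{1/4}\le C\|S\|/N^2. \tag{15}
$$
Moreover, $\|H\|^2=2\langle X,H\rangle=2\sum_j\langle X,w_j\rangle^2$, and $\mathbb E\langle X,w_j\rangle^2=2/(N^2-1)$. It follows that
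$$
\mathbb E\|H\|^2\ge c/N,\qquad
\mathbb E\|H\|^4\le C/N^2,\qquad
\mathbb E\|H\|_4^4\le C/N^3. \tag{16}
$$

Put $\bar\xi_j=\xi_j-\mathbb E_j\xi_j$, and write $H=\sum_j\bar\xi_j+H'$. By (15), $\|H'\|\le C/N$. Orthogonality of martingale differences gives
$$
\mathbb E\|\mathcal P_{\mathcal B}H\|^2\le CN\cdot\frac{\beta N^2}{N^4}+\frac C{N^2}. \tag{17}
$$

Fix $E\in\mathcal D$, and put $\eta_j=J_E\mathcal L\bar\xi_j$. The conditional covariance of $\mathcal L\bar\xi_j$ is at most $CN^{-4}I$, and the squares of the columns of $J_E$ sum to $|E|I$. Thus
$$
\mathbb E_j\eta_j^2\preceq CN^{-4}|E|\,I.
$$
Applying (15) in an orthonormal basis, together with Minkowski's inequality and $\|J_E\|^2=N|E|$, also gives $\mathbb E\|\eta_j\|^4\le CN^{-6}|E|^2$.

For Hermitian $Y$ and $\eta$, expansion and Cauchy–Schwarz give
$$
\operatorname{tr}(Y+\eta)^4\le\operatorname{tr}Y^4+4\operatorname{tr}Y^3\eta+8\operatorname{tr}Y^2\eta^2+3\operatorname{tr}\eta^4.
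$$
Apply this to the partial sums $Y$ of the $\eta_j$, which satisfy $\mathbb E\operatorname{tr}Y^2\le C|E|/N^2$. The linear terms have mean zero, so
$$
\mathbb E\Big\|\sum_j\eta_j\Big\|_4^4\le C|E|^2/N^5.
$$
Bounding the contribution of $H'$ by (7), we obtain
$$
\mathbb E\sum_{E\in\mathcal D}\frac{\|J_E\mathcal LH\|_4^4}{|E|}\le\frac{C\log^2N}{\beta^2N^4}. \tag{18}
$$

The quantities in (16)–(18) are polynomials of degree at most eight in the columns and in their conjugates. By Lemma 4.2, the same bounds hold for the columns of $U_0V$, where $V$ is a scrambler.

The Paley–Zygmund inequality gives $\langle X,H\rangle\ge c/N$ with probability at least $c$. By Markov's inequality, after enlarging constants, all the upper bounds hold together with this event for some realization. This proves (8), and (9) follows from (18) by Cauchy–Schwarz.

Finally, $H=U_0VDV^*U_0^*$ with $D$ real and diagonal. Hence $|U_0^*e^{itH}U_0|\le2\ell_0+1$. ∎

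### F. Proof of Lemma 4.7

Index coordinates by $z\in\{\pm1\}^{p+1}$. Use masks
$$
D_k(z)=\exp\big(iz_kz_{k+1}\psi_k(z_{<k},z_{>k+1})\big),
$$
which have $n'=pm/4$ parameters in total. Put $\alpha=2/\sqrt p$, and restrict these parameters to $\alpha\mathbb Z\cap[0,\pi/4]$, an alphabet of size $q\ge c\sqrt p$.

A Hamming ball of radius $n'/2$ has at most $2^{n'}q^{n'/2}$ points. Greedy selection therefore gives $\exp(cmp\log p)$ parameter vectors, any two of which differ in at least half their coordinates.

Take two of them, $\psi$ and $\psi'$, and put $\zeta=\psi-\psi'$. A butterfly has exactly one path from each input $x$ to each output $y$. Hence, for independent uniform $x,y$,
$$
\frac1m\operatorname{tr}(W_{\psi'}^*W_\psi)
=\mathbb E\exp\Big(i\sum_{k=1}^py_kx_{k+1}\zeta_k(y_{<k},x_{>k+1})\Big).
$$
Let $u_k$ be the exponential of the first $k$ terms, averaged over $x_1,\dots,x_{k+1}$. Then $u_0=1$, $|u_k|\le1$, and the displayed overlap equals $\mathbb Eu_p$.

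Write $u_{k-1}=a+bx_{k+1}$, where $a,b$ depend only on $(y_{<k},x_{>k+1})$. Then $u_k=a\cos\zeta_k+iy_kb\sin\zeta_k$. Since $|\zeta_k|\le\pi/4$,
$$
\mathbb E|u_k|^2\le\mathbb E\big[|u_{k-1}|^2\cos^2\zeta_k\big].
$$
Suppose $\mathbb E|u_p|^2>3/4$. Then $\mathbb E(1-|u_k|^2)<1/4$ for every $k$, and
$$
1-\mathbb E|u_p|^2\ge\sin^2\alpha\sum_k\Big(\mathbb P(\zeta_k\ne0)-\frac14\Big)\ge\frac{p\sin^2\alpha}4\ge\frac14,
$$
a contradiction. The overlap therefore has modulus at most $\sqrt3/2$, so $\|W_\psi-W_{\psi'}\|^2\ge m/4$. Lemma 4.1(c) completes the proof. ∎

### G. Proof of Lemma 4.8

For $\Gamma=\mathbb Z_2^n$, the matrix $X_j$ is a translation, so $B_j\in\mathbb T_1$.

For $\Gamma=\mathbb Z_N$, let $\Theta$ be the cyclic shift by $2^{j-1}$, and write $Z=Z_j$. Define Hermitian circulants
$$
\mathsf c=\frac{\Theta+\Theta^*}2,\qquad
\mathsf s=\frac{\Theta-\Theta^*}{2i},\qquad
f=\tfrac12\arctan\mathsf c,\qquad
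g=\arcsin(\mathsf s/\sqrt2).
$$
Consider the word
$$
\widetilde B=e^{if}e^{-i\pi Z/4}e^{ig}e^{i\pi Z/4}e^{if}.
$$
If $Z\Theta Z=-\Theta$, then $f$ and $g$ anticommute with $Z$, and
$$
\widetilde B=(\cos g)e^{2if}-(\sin g)Z=\frac{I+i(\mathsf c+i\mathsf sZ)}{\sqrt2}.
$$
Here $\mathsf c+i\mathsf sZ=\Theta(I+Z)/2+\Theta^*(I-Z)/2$ agrees with $X_j$ outside $O_r(1)$ columns, and $B_j=(I+iX_j)/\sqrt2$.

For general $N$, the relation $Z\Theta Z=-\Theta$ fails only where the shift wraps around. Thus $\|Z\Theta Z+\Theta\|_1=O_r(1)$. The calculation above uses the relation a bounded number of times, in the form $Z\varphi(\Theta)Z=\varphi(-\Theta)$ for fixed smooth functions $\varphi$ on the circle. Expanding in Fourier series and telescoping powers bounds each trace-norm error by
$$
\sum_k|k\widehat\varphi(k)|\,\|Z\Theta Z+\Theta\|_1=O_r(1).
$$
Therefore $\|\widetilde B-B_j\|_1=O_r(1)$. ∎
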